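# Testing a Static Principal Subspace under Changing Volatility: Finite-Sample Level at the Gaussian Detection Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrations of rolling principal subspaces commonly assume a constant covariance, although the hypothesis of interest is only that the subspace is constant. We construct a test of the latter hypothesis. It has level $\alpha$ in every dimension $n$ and sample size $T$ under a reflection symmetry and a dominance condition. These conditions hold for every independent centered Gaussian sequence whose covariances share an unknown top-$r$ eigenspace, and for heavy-tailed and volatility-clustered extensions.

This robustness has no asymptotic cost in the Gaussian spiked model. Take fixed rank, spike strength $\theta$, large $n$ and $T$, and small $n(1+\theta)/(\theta^2T)$. Against small rotations with a prescribed temporal kernel, the test comes within any given $\varepsilon$ of the minimax power of an oracle that knows the null distribution. For rotation at constant speed $d=\|P_t-P_{t-1}\|_F$, the limiting minimax power is $\Phi(\mu-z_\alpha)$ at

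$$d^2=\frac{24\,\mu\sqrt{2nr}\,(1+\theta)}{\theta^2T^3}.$$

For $\theta\asymp n$, this lies below the adjacent-window noise level $r/T^2$ by a factor of order $T\sqrt n$.

## 1 Introduction

### 1.1 Subspace drift and changing volatility

Let $x_1,\dots,x_T\in\mathbb R^n$ be observed, and consider the top-$r$ projectors of their rolling sample covariances with window length $W$. For i.i.d. Gaussian data with spikes of order $n$, the paper [1] shows that the mean squared increment between adjacent projectors has order $r/W^2$. It proposes this as a floor for detecting movement of the population subspace. It also obtains an exact sign test for one increment by exchanging the entering and exiting observations.

Both calibrations require the whole distribution to be static. A change in volatility alters the noise level and destroys exchangeability, even when the subspace stays fixed. Remark 8.1 of [1] leaves out volatility clustering, bounded spikes and non-Gaussian magnitudes.

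Two questions follow. Can constancy of the subspace be tested in finite samples when the rest of the covariance is free to change at every observation? If so, how slow a drift can be detected?

We replace the exchange of two observations by the reflection of a whole window through the unknown subspace. This symmetry survives changes in volatility, but it depends on a nuisance parameter of dimension $r(n-r)$. At the detection boundary, the squared error in estimating that parameter exceeds the squared drift by a factor of order $\sqrt n$. The main step, Lemma 5.1, shows that one can still maximize over the nuisance parameter with negligible loss of power.

### 1.2 Related work

Eigenvector motion in rolling covariances is studied by Allez and Bouchaud [2]. Koman [17] gives a first-order null law in fixed dimension, a bootstrap and a local power analysis. Tests that distinguish changes in loadings or eigenvectors from other changes include [10, 11, 18, 25]. These procedures are calibrated asymptotically or by approximate resampling.

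For strong factors, Su and Wang [23] detect loading changes of order $n^{-1/4}T^{-1/2}$, up to a bandwidth factor. That order is therefore not new. To our knowledge, what is new is finite-sample validity under unrestricted eigenvalue dynamics, together with the oracle constant, down to a constant multiple of the spike strength needed for estimation.

Several ingredients have precedents:

- Sign symmetry of sample eigenspaces is used in distributed PCA [12].
- Sign changes of block estimates appear in [6], and reflection tests with observed factors in [13].
- Maximizing a p-value over a nuisance parameter is classical [4, 9].
- Deleting diagonal terms follows [7]. The cancellation in Lemma 5.1 is a matrix relative of Spearman's tetrad identities [22].
- The lower bounds use standard Gaussian-prior and second-moment methods [15, 21, 5].

### 1.3 Contributions

Write $\kappa=n(1+\theta)/(\theta^2T)$. When small, this is the order of the squared error of PCA in the spiked model.

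1. *Finite-sample level* (Theorem 4.2). The test has level $\alpha$ under Assumption 2.1. No eigengap, moment bound, stationarity or relation between $n$ and $T$ is required.
2. *Power* (Theorem 5.5). Let $r$ be fixed, $n,T$ large and $\kappa$ small. Against small admissible rotations of a Gaussian spiked model, the power is at least $\Phi(\mu-z_\alpha)-\varepsilon$, where $\mu$ is the drift strength of Definition 2.4. For $\theta\ge1$ and paths of bounded variation, the same detection rate holds when the spikes vary within a bounded ratio and the bulk is bounded but otherwise arbitrary.
3. *Sharpness* (Theorem 6.1 and Corollary 6.2). No test has larger limiting worst-case power, even if it knows the null law. This gives the floor displayed in the abstract.
4. *Necessity of the spectral condition* (Proposition 6.3). If $n\le T$ and $\kappa$ is large, drift of an unknown subspace is undetectable at any speed.

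### 1.4 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A projector is an orthogonal projector of rank $r<n$, and $P^\perp=I-P$. A *basis* of $P$ is an $n\times r$ matrix $U$ with $U^\top U=I$ and $UU^\top=P$.

We call $P$ *principal* for $\Sigma$ if it commutes with $\Sigma$ and every eigenvalue on $\operatorname{ran}P$ is at least every eigenvalue on $\ker P$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2 Setup

Let $T=mW$ with $m\ge3$, and let $J_j=\{(j-1)W+1,\dots,jW\}$. Let $\widehat P_j$, with basis $\widehat U_j$, be the top-$r$ projector of $W^{-1}\sum_{t\in J_j}x_tx_t^\top$. Thus we read the rolling projector once every $W$ steps.

**Assumption 2.1 (Static-subspace null).** There is a nonrandom projector $P$ with the following two properties.

(i) *Reflection symmetry.* For each $j$, replacing $x_t$ by $(2P-I)x_t$ for all $t\in J_j$ preserves the law of $(x_1,\dots,x_T)$.

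(ii) *Dominance.* For each $t$, almost surely, the conditional law of $x_t$ given $x_1,\dots,x_{t-1}$ gives mass at most $1/2$ to $\{x:|w^\top x|>|u^\top x|\}$, for all unit $u\in\operatorname{ran}P$ and $w\in\ker P$.

**Proposition 2.2 (Examples).** *Let $\omega$ be any latent random element. Suppose that, given $\omega$ and the past, $x_t\sim N(a_t,\Sigma_t)$, where $a_t\in\operatorname{ran}P$ and $P$ is principal for $\Sigma_t$. Suppose also that $(a_t,\Sigma_t)$ is a function of $\omega$ and $(Px_s,\,P^\perp x_sx_s^\top P^\perp)_{s<t}$. Then Assumption 2.1 holds for every division into windows.*

*Proof.* Reflecting one observation preserves its conditional law and all later parameters. It therefore preserves the joint law, which gives (i).

Given $\omega$ and the past, $u^\top x_t$ and $w^\top x_t$ are independent Gaussians. The second is centered and has no larger variance. Hence $|u^\top x_t|$ stochastically dominates $|w^\top x_t|$. Averaging over $\omega$ gives (ii). □

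Deterministic $\Sigma_t$ give every independent centered Gaussian sequence with a common principal subspace. Random parameters give stochastic volatility, regime switching, Student and Cauchy tails, orthogonal GARCH and autoregressive factors, provided $P$ remains principal.

**Assumption 2.3 (Drift models).** Fix a projector $P$ with basis $U$, and a path $H=(H_t)_{t\le T}$ of $n\times r$ matrices with $U^\top H_t=0$. Let

$$x_t=O_ty_t,\qquad O_t=\exp(H_tU^\top-UH_t^\top),$$

where the $y_t\sim N(0,\Sigma_t)$ are independent. The population projector at time $t$ is $P_t=O_tPO_t^\top$. Given a constant $B\ge1$, we consider two cases.

- *Homogeneous:* $\Sigma_t=I+\theta P$, with $\theta>0$.
- *Heterogeneous:* $\theta\ge1$, and $\Sigma_t$ commutes with $P$. Its eigenvalues lie in $[1+\theta,1+B\theta]$ on $\operatorname{ran}P$ and in $[0,1]$ on $\ker P$. The path satisfies $\sum_t\|H_t-H_{t-1}\|_F\le B\max_t\|H_t\|_F$.

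In both cases $\|\Sigma_t-I\|\le B\theta$. For large $n$ and after rescaling, the heterogeneous case contains the spectra of [1].

**Definition 2.4 (Drift strength).** Fix a Lipschitz covariance kernel $K$ on $[0,1]^2$ with $\int K(s,t)\,dt=0$ for all $s$ and $\iint K^2=1$. Put

$$\mathcal E(H)=\frac1{T^2}\sum_{s,t}K\Big(\frac sT,\frac tT\Big)\langle H_s,H_t\rangle_F,\qquad \varphi(H)=\max_t\|H_t\|_F,\qquad \mu(H)=\sqrt{\frac n{2r}}\;\frac{\mathcal E(H)}{\kappa}.$$

The path is *admissible* if $\varphi(H)^2\le B\,\mathcal E(H)$.

The kernel specifies the temporal shapes of interest. Admissibility says that it captures a fixed fraction of the path's size. The spatial directions of the drift are unrestricted and unknown.

## 3 Auxiliary standard inputs

**Lemma 3.1 (Eigenspace perturbation).** *Let $\Sigma$ commute with $P=UU^\top$, with eigenvalues in $[1+\theta,1+B\theta]$ on $\operatorname{ran}P$ and in $[0,1]$ on $\ker P$. If $G$ is symmetric and $\|G-\Sigma\|\le\theta/5$, its top-$r$ eigenspace is the range of $U+F(G)$, where $U^\top F(G)=0$ and $\|F(G)\|\le1$.*

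*On this ball, $\|D^2F[\Delta,\Delta']\|_F\le C_{r,B}\|\Delta\|\|\Delta'\|/\theta^2$. The derivative $h=DF(\Sigma)[\Delta]$ is the solution with $U^\top h=0$ of*

$$h\,U^\top\Sigma U-\Sigma h=P^\perp\Delta U,$$

*and $\|h\|_F\le\|P^\perp\Delta U\|_F/\theta$.*

*Proof.* The spectral projector $\Pi$ of $G$ is a Riesz integral over a contour of length $O(\theta)$ at distance at least $\theta/2$ from the spectrum of $\Sigma$ [16]. Its $k$th derivative is therefore $O(\theta^{-k})$ for $k=1,2$. The Davis–Kahan theorem [8] gives $\|\Pi-P\|\le1/4$. Take $F=P^\perp\Pi U(U^\top\Pi U)^{-1}$. Differentiating the invariance of $\operatorname{ran}(U+F)$ gives the equation for $h$. In eigenbases its coefficients are at least $\theta$. □

**Lemma 3.2 (Uniform deviations).**

*(a) For independent centered Gaussian $e_1,\dots,e_k\in\mathbb R^n$ with covariances at most $I$,*

$$\mathbb E\Big\|k^{-1}\sum_t(e_te_t^\top-\mathbb Ee_te_t^\top)\Big\|\le C\big(\sqrt{n/k}+n/k\big).$$

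*(b) For independent $x_1,\dots,x_k$ and a class of sets of VC dimension $v$,*

$$\mathbb E\sup_A\Big|k^{-1}\sum_t\big(\mathbf 1_A(x_t)-\mathbb P\{x_t\in A\}\big)\Big|\le C\sqrt{v/k}.$$

See [24, Theorems 4.6.1 and 8.3.23]. The proofs use a net with Bernstein's inequality, and symmetrization with chaining, respectively. Neither needs identical distributions.

## 4 Reflection calibration

For a candidate projector $P$ with basis $U$, set

$$\Theta_j=P^\perp\widehat U_j(U^\top\widehat U_j)^{-1},\qquad N_{jk}(P)=\Theta_j^\top\Theta_k\quad(j\ne k).$$

Thus $\operatorname{ran}\widehat P_j=\operatorname{ran}(U+\Theta_j)$. If an inverse fails to exist, or some window has equal $r$th and $(r+1)$th eigenvalues, set $N(P)=0$.

Let $K_{jk}=K(j/m,k/m)$. For an array $N=(N_{jk})_{j\ne k}$ of $r\times r$ matrices with $N_{kj}=N_{jk}^\top$, define

$$\|N\|_2^2=\sum_{j\ne k}\|N_{jk}\|_F^2,\qquad S(N)=\sum_{j\ne k}K_{jk}\operatorname{tr}N_{jk},\qquad R(N)^2=\sum_j\Big\|\sum_{k\ne j}N_{jk}\Big\|_F^2 .$$

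The statistic $S$ responds to drift. The seminorm $R$ responds to a misplaced candidate.

For $\sigma$ uniform on $\{-1,1\}^m$, put $N^\sigma_{jk}=\sigma_j\sigma_kN_{jk}$. Orthogonality of the signs gives

$$\mathbb E_\sigma R(N^\sigma)^2=\|N\|_2^2,\qquad \mathbb E_\sigma S(N^\sigma)^2\le C\|N\|_2^2, \tag{1}$$

with $C=C(r,K)$. By Cauchy–Schwarz, $R(N)\le\sqrt m\|N\|_2$ and $|S(N)|\le Cm\|N\|_2$. With $N=N(P)$, define

$$p_S(P)=\mathbb P_\sigma\{S(N^\sigma)\ge S(N)\},\qquad p_R(P)=\mathbb P_\sigma\{R(N^\sigma)\ge R(N)\}.$$

These do not depend on the basis $U$.

Symmetry alone cannot exclude a static subspace lying in the bulk, so we add a check based on dominance. A *trial pair* is

$$u=q\cos\vartheta+q'\sin\vartheta,\qquad w=q\sin\vartheta-q'\cos\vartheta,$$

with unit $q\in\operatorname{ran}\widehat P_1$, unit $q'\in\ker\widehat P_1$ and $\vartheta\in[\pi/3,\pi/2]$.

**Definition 4.1 (The test).** Fix $0<\delta<\alpha/2$. Reject when no window has a tie at rank $r$ and both of the following hold.

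(G) Every trial pair satisfies

$$\#\{t>W:|w^\top x_t|>|u^\top x_t|\}\ge\tfrac12(T-W)+\sqrt{\tfrac12(T-W)\log(1/\delta)}.$$

(C) Every projector $P'$ with $\|P'-\widehat P_1\|<\sqrt3/2$ has $p_R(P')\le\delta$ or $p_S(P')\le\alpha-2\delta$.

The rejection region is semialgebraic, hence measurable.

**Theorem 4.2 (Finite-sample level).** *Under Assumption 2.1, the test rejects with probability at most $\alpha$, for all $n,r,m,W$.*

*Proof.* Let $P$ be as in the assumption. Reflecting window $j$ replaces $\widehat U_j$ by $(2P-I)\widehat U_j$. This negates $\Theta_j$, fixes the other $\Theta_k$, and preserves the event on which they are all defined. Thus $N(P)^\sigma$ has the law of $N(P)$ for every $\sigma$. By the randomization principle [19, Ch. 15],

$$\mathbb P\{p_R(P)\le\delta\}\le\delta,\qquad \mathbb P\{p_S(P)\le\alpha-2\delta\}\le\alpha-2\delta .$$

If the test rejects outside these two events, then (G) holds and $\|P-\widehat P_1\|\ge\sqrt3/2$. The largest principal angle $\vartheta$ between the two subspaces is then at least $\pi/3$. Choose the corresponding principal vectors $u\in\operatorname{ran}P$ and $q\in\operatorname{ran}\widehat P_1$ measurably from the first window. They satisfy $Pq=u\cos\vartheta$ and $\widehat P_1u=q\cos\vartheta$.

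The vector $w=(q-u\cos\vartheta)/\sin\vartheta$ lies in $\ker P$, and $(u,w)$ is a trial pair. By dominance and the Azuma–Hoeffding inequality, this pair satisfies the inequality in (G) with conditional probability at most $\delta$. The three bounds sum to $\alpha$. □

## 5 Power theory

In this section $C$ and $c$ may depend on $r,K,B,\alpha,\delta$. They never depend on $m$.

### 5.1 Eliminating the unknown subspace

Call $P'$ a *survivor* if $\|P'-\widehat P_1\|<\sqrt3/2$ and $p_R(P')>\delta$. Condition (C) asks that $p_S$ be small for every survivor. The following deterministic lemma shows that all survivors have nearly the same array.

**Lemma 5.1 (Rigidity of survivors).** *There is $m_1=m_1(\delta)$ such that, for each $m\ge m_1$, some $\tau>0$ independent of $n$ has the following property. Suppose the coordinates at $P$ are defined and $\max_j\|\Theta_j\|\le\tau$, and write $N=N(P)$. Then every survivor $P'$ has a basis in which $N'=N(P')$ satisfies*

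$$\|N'-N\|_2+|S(N')-S(N)|\le \frac{C}{\sqrt m}\big(R(N)+\|N\|_2\big).$$

*Proof.* Here $o(1)$ refers to $\tau\to0$ at fixed $m$, uniformly in $n$ and in the survivor.

Let $U'$ be a basis of $P'$. Since $\|P'-P\|\le\sqrt3/2+\tau$, the least singular value of $U'^\top U$ is at least $1/2-o(1)$. Hence

$$M_j=\big(U'^\top(U+\Theta_j)\big)^{-1}$$

exists and equals $M+o(1)$, where $M=(U'^\top U)^{-1}$. The coordinates at $P'$ satisfy $U'+\Theta_j'=(U+\Theta_j)M_j$. Taking inner products gives the exact identity

$$I+N'_{jk}=M_j^\top(I+N_{jk})M_k. \tag{2}$$

By (1) and Markov's inequality, survival implies

$$R(N')\le\delta^{-1/2}\|N'\|_2. \tag{3}$$

By (2), every $N'_{jk}$ equals $M^\top M-I+o(1)$. A constant array has $R=\sqrt{m-1}\,\|\cdot\|_2$. So if $m-1>1/\delta$, then (3) forces $M^\top M=I+o(1)$.

Changing $U'$ to $U'O$, with $O$ orthogonal, changes $M_j$ to $M_jO$. By polar decomposition, we may choose $O$ so that the average of the $M_j$ is symmetric and positive definite. Then $M_j=I+b_j$, where $b_j=o(1)$ and the average $\bar b$ is symmetric. Put $|b|^2=\sum_j\|b_j\|_F^2$. Expanding (2) gives

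$$N'=N+A+E,\qquad A_{jk}=b_j^\top+b_k,\qquad\|E\|_2\le o(1)\big(|b|+\|N\|_2\big).$$

Write $b_j=\bar b+d_j$, so that $\sum_jd_j=0$. Then

$$\sum_{k\ne j}A_{jk}=2(m-1)\bar b+(m-1)d_j^\top-d_j .$$

It follows that $R(A)\ge(m-2)|b|$, whereas $\|A\|_2\le2\sqrt m\,|b|$. Substituting in (3),

$$\big(m-2-2\sqrt{m/\delta}-o(1)\big)|b|\le R(N)+\big(\delta^{-1/2}+o(1)\big)\|N\|_2.$$

For large $m_1$ and small $\tau$, this gives $|b|\le C(R(N)+\|N\|_2)/m$.

Finally, $K$ is Lipschitz with zero marginals, so $|\sum_{k\ne j}K_{jk}|\le C$. Therefore

$$|S(A)|=2\Big|\sum_j\operatorname{tr}b_j\sum_{k\ne j}K_{jk}\Big|\le C\sqrt m\,|b|.$$

Both $\|A\|_2$ and $|S(A)|$ now satisfy the claimed bound. Decreasing $\tau$ absorbs the terms involving $E$. □

The bound involves only inner products between different windows. Under the homogeneous null these are smaller than $\|\Theta_j\|_F^2$ by a factor of order $\sqrt n$. This is why $\tau$ need not shrink with the dimension.

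### 5.2 Window estimates under drift

In the next three lemmas $m$ is fixed. We follow any sequence of models from Assumption 2.3, with admissible paths, along which

$$n\to\infty,\qquad W\to\infty,\qquad\kappa\to0,\qquad\varphi\to0. \tag{4}$$

Put $\nu^2=(1+\theta)/(\theta^2W)=m\kappa/n$. Let $\bar H_j$ be the average of $H_t$ over $J_j$.

**Lemma 5.2 (Window expansion).** *With probability tending to one there are no ties at rank $r$. The coordinates at $P$ satisfy $\|\Theta_j\|=o_{\mathbb P}(1)$ and*

$$\Theta_j=\xi_j+h_j+\rho_j,\qquad\|\rho_j\|_F=o_{\mathbb P}(\varphi).$$

*Here $\xi_j$ and $\rho_j$ depend only on window $j$, and the following hold.*

*(a) The matrix $\xi_j$ has the law of $-\xi_j$, and $\mathbb E|v^\top\xi_j|^2\le C\nu^2$ for every unit vector $v$.*

*(b) The matrix $h_j$ is deterministic, and $\|h_j-\bar H_j\|_F\le C\max_{t\in J_j}\|H_t-\bar H_j\|_F$. In the homogeneous case $h_j=\bar H_j$.*

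*(c) In the homogeneous case, the matrices $\xi_j^\top\xi_k/(\nu^2\sqrt n)$, $j<k$, converge jointly in law to independent matrices with i.i.d. $N(0,1)$ entries.*

*Proof.* Fix a window. Let $G$ be the sample covariance of its unrotated vectors $y_t$, and let $\bar\Sigma=\mathbb EG$. Index blocks by $1$ for $\operatorname{ran}P$ and $2$ for $\ker P$.

Second moments and Lemma 3.2(a) bound the deviations of $G_{11}$, $G_{21}$ and $G_{22}$, in probability, by constant multiples of

$$\frac{1+\theta}{\sqrt W},\qquad\sqrt{\frac{n(1+\theta)}W},\qquad\sqrt{\frac nW}+\frac nW .$$

Each is $o(\theta)$ by (4), so $\|G-\bar\Sigma\|=o_{\mathbb P}(\theta)$. Define $\xi=F(G)$ on $\{\|G-\bar\Sigma\|\le\theta/10\}$, and $\xi=0$ elsewhere. Reflecting the $y_t$ preserves their law and this event, and it negates $\xi$.

*Response to drift.* Let $G+\Delta$ be the sample covariance of the $x_t$. Since $\|O_t-I\|_F\le\sqrt2\varphi$,

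$$\mathbb E\|\Delta-\mathbb E\Delta\|_F^2\le\frac4W\max_t\mathbb E\,|x_t-y_t|^2|y_t|^2\le\frac{C\varphi^2(1+\theta)(n+\theta)}W=o(\theta^2\varphi^2).$$

Expand $O_t(\Sigma_t-I)O_t^\top$ and use $\|\Sigma_t-I\|\le B\theta$. This gives $\|\mathbb E\Delta\|\le C\theta\varphi$ and

$$P^\perp(\mathbb E\Delta)U=\frac1W\sum_{t\in J_j}\big(H_tU^\top\Sigma_tU-\Sigma_tH_t\big)+O(\theta\varphi^2).$$

Define $h_j$, with $U^\top h_j=0$, by equating $h_jU^\top\bar\Sigma U-\bar\Sigma h_j$ to the average on the right. Lemma 3.1 gives $F(G+\Delta)-F(G)=h_j+o_{\mathbb P}(\varphi)$. It also gives the absence of ties and $\|\Theta_j\|=o_{\mathbb P}(1)$.

The matrix $h_j-\bar H_j$ solves the same equation with $H_t-\bar H_j$ in place of $H_t$. This proves (b).

*Noise in the homogeneous case.* On the event defining $\xi$, invariance of the eigenspace reads $G_{21}+G_{22}\xi=\xi(G_{11}+G_{12}\xi)$. Hence

$$\|\theta\xi-G_{21}\|_F\le3\|G-\bar\Sigma\|\,\|\xi\|_F. \tag{5}$$

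It follows that $\mathbb E\|\xi\|_F^2\le C(n-r)\nu^2$. The law of $\xi$ is invariant under orthogonal transformations of $\ker P$, which proves (a).

Given the vectors $Py_t$, the rows of $G_{21}$ are independent $N(0,G_{11}/W)$. So (5) also yields $\xi^\top\xi/(n\nu^2)\to I$ in probability. By invariance we may represent $\xi_j=V_j(\xi_j^\top\xi_j)^{1/2}$, with independent uniform $r$-frames $V_j$ in $\ker P$.

Write $V_j=\Gamma_j(\Gamma_j^\top\Gamma_j)^{-1/2}$, with $\Gamma_j$ standard Gaussian. The entries of $\Gamma_j^\top\Gamma_k/\sqrt{n-r}$, $j<k$, are uncorrelated normalized sums over i.i.d. rows. The multivariate central limit theorem gives (c).

*Noise in the heterogeneous case.* On the same event, $\|G_{22}\|\le1+\theta/10$, and each of the top $r$ eigenvalues $\lambda$ is at least $1+9\theta/10$. Since $\theta\ge1$, the ratio of these bounds is below $0.6$. A corresponding eigenvector satisfies $\hat u_2=\sum_{k\ge0}\lambda^{-k-1}G_{22}^kG_{21}\hat u_1$. For unit $v\in\ker P$ we obtain

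$$|v^\top\xi|\le C\sum_{k\ge0}(1+9\theta/10)^{-k-1}\,|v^\top G_{22}^kG_{21}|\;\mathbf 1\{\|G_{22}\|\le1+\theta/10\}.$$

The vectors $Py_t$ are independent of the vectors $P^\perp y_t$. Conditioning on the latter,

$$\mathbb E\big[\,|v^\top G_{22}^kG_{21}|^2\mid (P^\perp y_t)\big]\le\frac{C(1+\theta)}W\,\|G_{22}\|^{2k}\,v^\top G_{22}v .$$

Since $\mathbb E\,v^\top G_{22}v\le1$, Minkowski's inequality proves (a). □

**Lemma 5.3 (Signal and noise in the array).** *Let $Z_{jk}=\xi_j^\top\xi_k/(\nu^2\sqrt n)$ and $\mu=\mu(H)$. Then*

$$\frac{N(P)}{\nu^2\sqrt n}=Z+D+o_{\mathbb P}(1+\mu),$$

*where $D$ is deterministic and*

$$\|D\|_2+\big|S(D)-\sqrt{2r}\,m\mu\big|\le C\mu,\qquad \mathbb E\big[\|Z\|_2^2+R(Z)^2+S(Z)^2\big]\le Cm^2 .$$

*Proof.* Take $D_{jk}=h_j^\top h_k/(\nu^2\sqrt n)$. By Definition 2.4,

$$\frac{\mathcal E(H)}{\nu^2\sqrt n}=\frac{\sqrt{2r}\,\mu}m,\qquad \frac{\varphi^2}{\nu^2\sqrt n}\le\frac{C\mu}m .$$

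Since $\|h_j\|_F\le C\varphi$, this bounds $\|D\|_2$.

Lemma 5.2(b), together with the variation bound in the heterogeneous case, gives $\sum_j\|h_j-\bar H_j\|_F\le C\varphi$. As $K$ is Lipschitz,

$$m^{-2}\sum_{j\ne k}K_{jk}\langle h_j,h_k\rangle_F=\mathcal E(H)+O(\varphi^2/m).$$

This gives the estimate for $S(D)$.

For $j\ne k$, independence and Lemma 5.2(a) give $\xi_j^\top(h_k+\rho_k)=O_{\mathbb P}(\nu\varphi)$. After normalization this is $O_{\mathbb P}(n^{-1/4}\sqrt\mu)$. The other remainder terms are $o_{\mathbb P}(\varphi^2)$, hence $o_{\mathbb P}(\mu)$ after normalization.

Finally, $\mathbb E\|\xi_j^\top\xi_k\|_F^2\le C\nu^2\,\mathbb E\|\xi_k\|_F^2\le Cn\nu^4$, so $\mathbb E\|Z\|_2^2\le Cm^2$. The array $Z^\sigma$ has the law of $Z$, and (1) gives the other two moments. □

### 5.3 The dominance check

**Lemma 5.4.** *Condition (G) holds with probability tending to one.*

*Proof.* We have $\|\widehat P_1-P\|\to0$ in probability and $\max_t\|P_t-P\|\to0$. The observations with $t>W$ are independent of $\widehat P_1$. For a trial pair, put $a=q^\top x$ and $b=q'^\top x$. Then

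$$(w^\top x)^2-(u^\top x)^2=-\cos(2\vartheta)(a^2-b^2)-2\sin(2\vartheta)ab,\qquad-\cos2\vartheta\ge\tfrac12. \tag{6}$$

By passing to subsequences, it suffices to treat two cases.

*Bounded $\theta$.* Given $\widehat P_1$, the expectation of (6) at $x=x_t$ is at least $\theta/2-o_{\mathbb P}(\theta)$, uniformly over trial pairs and $t>W$. The Gaussians $(w+u)^\top x_t$ and $(w-u)^\top x_t$ therefore have correlation at least $c\theta$. By the Gaussian arcsine formula, their product is positive with probability at least $1/2+c\theta/\pi$.

The sets $\{|w^\top x|>|u^\top x|\}$ form a class of VC dimension $O(n)$. By Lemma 3.2(b), the empirical frequencies deviate uniformly by $O_{\mathbb P}(\sqrt{n/T})=o_{\mathbb P}(\theta)$. The margin required in (G) is $O(T^{-1/2})=o(\theta)$, so (G) follows.

*Diverging $\theta$.* Expression (6) is positive whenever $|a|>5|b|$. Let $\beta$ be the largest eigenvalue of the sample covariance of $(\widehat P_1^\perp x_t)_{t>W}$. The covariance estimates in Lemma 5.2 give $\beta=o_{\mathbb P}(\theta)$. For every $q'$, at most one eighth of the indices have $(q'^\top x_t)^2>8\beta$.

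With probability tending to one, each $q^\top x_t$ has conditional variance at least $\theta/2$. For small $c$, the event $(q^\top x_t)^2\le c\theta$ then has probability at most $1/16$. Apply Lemma 3.2(b) to slabs in the $r$-dimensional space $\operatorname{ran}\widehat P_1$. With probability tending to one, for every $q$, at most one eighth of the indices have $(q^\top x_t)^2\le200\beta$. Thus every trial pair succeeds on at least three quarters of the indices. □

### 5.4 The power bound

**Theorem 5.5 (Power).** *Fix $r,K,B$ and $\alpha,\varepsilon\in(0,1)$. There are $\delta,m_0,\mu_0$ such that, for every $m\ge m_0$, some $\eta>0$ has the following property. Suppose that $n,W\ge1/\eta$ and $\kappa\le\eta$, and that $H$ is admissible with $\varphi(H)\le\eta$. Then:*

*(a) In the homogeneous model, the test rejects with probability at least $\Phi(\mu(H)-z_\alpha)-\varepsilon$.*

*(b) In either model, it rejects with probability at least $1-\varepsilon$ if $\mu(H)\ge\mu_0$.*

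*Proof.* Choose $\delta$ so that $z:=z_{\alpha-2\delta}\le z_\alpha+\varepsilon/4$. Arguing by contradiction, it suffices to prove the bounds along sequences (4) with a limiting error smaller than $\varepsilon$. We may pass to subsequences.

By Lemma 5.3, there is $L$, independent of $m$, such that

$$\mathcal G=\{\|Z\|_2+R(Z)+|S(Z)|\le Lm\}$$

has probability at least $1-\varepsilon/4$. From here on, constants may depend on $L$.

Work on $\mathcal G$, and discard an event of vanishing probability. Lemma 5.4 gives (G). Lemma 5.3 bounds $R+\|\cdot\|_2$ for the normalized array at $P$ by $C(m+\sqrt m\,\mu)$. By Lemma 5.1, the normalized array $N'=N(P')/(\nu^2\sqrt n)$ of every survivor then satisfies, in a suitable basis,

$$\|N'-Z\|_2+\big|S(N')-S(Z)-\sqrt{2r}\,m\mu\big|\le C(\sqrt m+\mu). \tag{7}$$

*Strong drift.* For $\mu\ge\mu_0$ and $m\ge m_0$, with both thresholds large, (7) gives $S(N')\ge m\mu$ and $\|N'\|_2\le C(m+\mu)$. By (1) and Chebyshev's inequality,

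$$p_S(P')\le C(\mu^{-1}+m^{-1})^2\le\alpha-2\delta.$$

Thus (C) holds. This proves (b), and also (a) for $\mu\ge\mu_0$. We now keep $\mu_0$ fixed and enlarge $m_0$ as needed.

*Bounded drift in the homogeneous model.* Assume $\mu\le\mu_0$ and $\mu\to\mu_\infty$. Put

$$s_m^2=2r\sum_{j\ne k}K_{jk}^2,$$

so that $s_m/(\sqrt{2r}\,m)\to1$ as $m\to\infty$. Let $\gamma=\varepsilon/8$, and fix $\alpha'$ with $1-\Phi(z+\gamma)<\alpha'<\alpha-2\delta$. Define

$$\pi(Z)=\mathbb P_\sigma\{S(Z^\sigma)\ge s_m(z+\gamma)\},$$

$$\mathcal A_1=\{S(Z)/s_m+\mu>z+2\gamma\},\qquad\mathcal A_2=\{\pi(Z)\le\alpha'\}.$$

On these two events and for large $m$, (7) gives $S(N')\ge s_m(z+3\gamma/2)$. Every survivor then has

$$p_S(P')\le\pi(Z)+\mathbb P_\sigma\{S((N'-Z)^\sigma)\ge s_m\gamma/2\}\le\alpha'+\frac{C(\sqrt m+\mu_0)^2}{m^2\gamma^2}\le\alpha-2\delta .$$

So the test rejects.

It remains to bound the probabilities of $\mathcal A_1$ and $\mathcal A_2$. Their boundaries lie in finitely many hyperplanes, so we may compute their limits under the Gaussian law of Lemma 5.2(c). Under that law $S(Z)/s_m$ is standard normal. Hence

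$$\lim\mathbb P(\mathcal A_1)=\Phi(\mu_\infty-z-2\gamma)\ge\Phi(\mu_\infty-z_\alpha)-\varepsilon/4.$$

For $\mathcal A_2$ we use Hoeffding's two-copy argument [14]. Given independent sign vectors $\sigma,\sigma'$, the variables $S(Z^\sigma)/s_m$ and $S(Z^{\sigma'})/s_m$ are jointly Gaussian with unit variances and correlation

$$\frac{\sum_{j\ne k}K_{jk}^2\sigma_j\sigma_k\sigma'_j\sigma'_k}{\sum_{j\ne k}K_{jk}^2}.$$

This correlation has second moment $O(m^{-2})$. Thus $\pi(Z)$ has mean $1-\Phi(z+\gamma)$, and its variance tends to zero as $m\to\infty$. For large $m_0$ we get $\lim\mathbb P(\mathcal A_2)\ge1-\varepsilon/4$. The total loss is at most $3\varepsilon/4$. □

The theorem includes proportional growth $n\asymp T$ with a sufficiently large constant spike. It also includes vanishing spikes when $T\gg n$, and spikes $\theta\asymp n$ with $n$ arbitrarily larger than $T$.

## 6 Sharpness and the detection floor

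Let $\zeta$ be a centered Gaussian process with covariance $K$. Since $K$ is Lipschitz, $\zeta$ has a continuous version with $B_0:=\mathbb E\sup_s\zeta(s)^2<\infty$.

**Theorem 6.1 (Oracle bound).** *Fix $r,K,\alpha$, $B>B_0$ and $\mu,\varepsilon>0$. There is $\eta>0$ such that the following holds whenever $n,T\ge1/\eta$ and $\kappa\le\eta$. Let a test have level $\alpha$ under the single law $N(0,I+\theta P)^{\otimes T}$. Then some admissible path with $\mu\le\mu(H)\le\mu+\varepsilon$ gives it power at most $\Phi(\mu-z_\alpha)+\varepsilon$ in the homogeneous model.*

Such a path has $\varphi^2\le C\kappa/\sqrt n$, so it is one of the small rotations covered by Theorem 5.5.

*Proof.* Argue along a sequence with $n,T\to\infty$ and $\kappa\to0$. Put $\mu'=\mu+\varepsilon/2$.

*The prior.* In orthonormal coordinates on $\ker P$, let the $(n-r)r$ entries of $H_t$ be independent copies of $a\,\zeta(t/T)$, where

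$$nr\,a^2=\mu'\kappa\sqrt{2r/n}.$$

The law of large numbers over the entries gives $\mathcal E(H)=nra^2(1+o_{\mathbb P}(1))$ and $\varphi^2\le nra^2(B_0+o_{\mathbb P}(1))$. With prior probability tending to one, the path is therefore admissible and has the required strength.

*Reduction to regression.* Put $\chi=\theta/(1+\theta)$. Compare the drift model with the model

$$g_t=U^\top x_t\sim N(0,(1+\theta)I_r),\qquad P^\perp x_t=\chi H_tg_t+e_t, \tag{8}$$

where the $e_t$ are standard Gaussian on $\ker P$ and all $g_t,e_t$ are independent.

The singular value decomposition of $H_t$ splits both laws of $x_t$ into $r$ independent planes and a common remainder. Consider a plane with singular value $\vartheta$. Under drift, the first coordinate has variance $(1+\theta)(1-\chi\sin^2\vartheta)$. The regression of the second coordinate on the first has coefficient and residual variance

$$\frac{\chi\sin\vartheta\cos\vartheta}{1-\chi\sin^2\vartheta}=\chi\vartheta+O(\chi\vartheta^3),\qquad\frac1{1-\chi\sin^2\vartheta}.$$

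The Kullback–Leibler divergence from (8) in this plane is thus at most $C(\chi^2\vartheta^4+(1+\theta)\chi^2\vartheta^6)$.

Now $T(1+\theta)\chi^2=n/\kappa$. On the paths just described, the total divergence is at most $Cn\varphi^4/\kappa\le C\kappa\to0$. By Pinsker's inequality, it suffices to bound the prior-averaged power in (8).

*The likelihood ratio.* The law of $(g_t)$ is the same under the null and under the mixture. Given $(g_t)$, the $n-r$ coordinate series of $P^\perp x_t$ are i.i.d. Their law is $N(0,I_T)$ under the null and $N(0,I_T+\mathcal K)$ under the mixture, where

$$\mathcal K_{st}=\chi^2a^2K(s/T,t/T)\,g_s^\top g_t .$$

With $\tilde g_t=g_t/\sqrt{1+\theta}$,

$$\frac n2\|\mathcal K\|_F^2=\frac{\mu'^2}{rT^2}\sum_{s,t}K(s/T,t/T)^2(\tilde g_s^\top\tilde g_t)^2\longrightarrow\mu'^2$$

in probability, because the mean converges and the variance is $O(1/T)$. In particular, the eigenvalues $k_l\ge0$ of $\mathcal K$ tend to zero uniformly.

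Under the null, the log-likelihood ratio is

$$\log\Lambda=\frac12\sum_{i\le n-r}\sum_l\Big(\frac{k_l}{1+k_l}Y_{il}^2-\log(1+k_l)\Big),$$

with $Y_{il}$ conditionally i.i.d. standard normal. Lyapunov's theorem gives the limit $N(-\mu'^2/2,\mu'^2)$.

For every $c>0$, the mixture power is at most $c\alpha+1-\mathbb E_0\min(\Lambda,c)$. Taking the limit and choosing $c=\exp(\mu'z_\alpha-\mu'^2/2)$ gives the bound $\Phi(\mu'-z_\alpha)$. Some path of the required kind therefore has power at most $\Phi(\mu'-z_\alpha)+o(1)$. □

**Corollary 6.2 (The floor for constant-speed drift).** *Fix $r,\alpha$ and $\mu>0$, and let $n,T\to\infty$ with $\kappa\to0$. Put*

$$d_*^2=\frac{24\,\mu\sqrt{2nr}\,(1+\theta)}{\theta^2T^3},$$

*and choose $\bar\varphi\to0$ with $\bar\varphi\ge Td_*$. Consider the homogeneous models with $H_t=(t/T-\frac12)\Omega$, $\|\Omega\|_F\le\bar\varphi$, and speed $d=\|P_t-P_{t-1}\|_F\ge d_*$.*

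*The largest worst-case power of a level-$\alpha$ test tends to $\Phi(\mu-z_\alpha)$. The limit is the same whether the level is required only under $N(0,I+\theta P)^{\otimes T}$, or under all laws of Proposition 2.2 with all projectors.*

*Proof.* Take $K(s,t)=12(s-\frac12)(t-\frac12)$ and $B=4$. Here $B_0=3$. The projector moves along a geodesic, and

$$d^2\sim\frac{2\|\Omega\|_F^2}{T^2},\qquad\mathcal E(H)\sim\frac{\|\Omega\|_F^2}{12},\qquad\varphi^2=\frac{\|\Omega\|_F^2}4 .$$

So the paths are eventually admissible, and $\mu(H)\sim\mu\,d^2/d_*^2$.

Theorems 4.2 and 5.5 give the lower bound on power for the larger null. If $m$ does not divide $T$, discard fewer than $m$ observations, which changes $\mu(H)$ by a factor $1+o(1)$. For this kernel, the prior of Theorem 6.1 is concentrated on paths in the stated class when $\varepsilon$ is small. This gives the upper bound for the smaller null. Let $\varepsilon\to0$. □

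The same two theorems cover random-walk drift. Let the entries of $H$ be i.i.d. Brownian motions, each centered by its time average, and put $d^2=2\,\mathbb E\|H_t-H_{t-1}\|_F^2$. The centered Brownian kernel, which underlies Nyblom's test [20], has eigenvalues $(\pi k)^{-2}$ and $L^2$ norm $90^{-1/2}$. Taking $K$ proportional to it, the limiting optimal average power is $\Phi(\mu-z_\alpha)$ at

$$d^2=\frac{12\,\mu\sqrt{5nr}\,(1+\theta)}{\theta^2T^2}.$$

**Proposition 6.3 (No detection when $\kappa$ is large).** *Let $n\le T$ and $\kappa\ge6r^2$, and let $(P_t)$ be any path of projectors. For every test of level $\alpha$ under Assumption 2.1, there is an orthogonal $O$ such that its power against $\bigotimes_tN(0,I+\theta OP_tO^\top)$ is at most $\alpha+r/\sqrt\kappa$.*

*Proof.* The hypotheses imply $\theta\le1/2$. White noise satisfies Assumption 2.1. Let $\Lambda$ be the likelihood ratio, relative to white noise, of the mixture over Haar-distributed $O$. A Gaussian integration gives

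$$\mathbb E_0\Lambda^2=\mathbb E\prod_t\det(I-\theta^2P_tOP_tO^\top)^{-1/2}\le\mathbb E\exp\Big(\theta^2\sum_t\operatorname{tr}(P_tOP_tO^\top)\Big).$$

The sum in the exponent has $Tr^2$ terms, each distributed as $O_{11}^2$. The even moments of $O_{11}$ are at most those of $N(0,1/n)$. By Jensen's inequality,

$$\mathbb E_0\Lambda^2\le(1-2r^2\theta^2T/n)^{-1/2}\le1+3r^2/\kappa.$$

The total variation distance between the mixture and white noise is therefore at most $r/\sqrt\kappa$. □

## 7 Discussion

For $\theta=n$, the squared detectable speed in Corollary 6.2 is asymptotic to $24\mu\sqrt{2r/n}\,T^{-3}$. The adjacent increment of a rolling window of the same length has mean square about $4r/T^2$ [1]. That benchmark describes a single increment, and sustained drift is detectable far below it. There is no conflict with the lower bound in [1], whose alternatives change only the two boundary observations.

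The test never estimates the noise level of a window. Those levels sit in the omitted diagonal terms $\Theta_j^\top\Theta_j$, and identity (2) confines the effect of a wrong candidate to one $r\times r$ factor per window. This is what allows the volatility to be unrestricted under the null. Theorem 6.1 also shows that the overlapping projectors we skip cannot improve the limiting worst-case power.

**Remark 7.1 (Limits of the null).** A restriction beyond second moments is necessary. A contamination of arbitrarily small probability can give any Gaussian drift model a constant covariance, so the Bahadur–Savage obstruction [3] applies.

Nor can reflection of each window be weakened to reflection of the whole sample. The equal mixture of the homogeneous models with small paths $H$ and $-H$ would then be a null law. Serial correlation of $P^\perp x_t$ across windows is not covered by Assumption 2.1.

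**Remark 7.2 (Scope of the power results).** The level guarantee is finite-sample, but the thresholds $m_0$ and $\eta$ in Theorem 5.5 are not explicit. The power results concern fixed rank, small total rotation and a kernel chosen in advance. The sharp constant is proved for the homogeneous model only.

In condition (C), a candidate enters only through the $mr^2$ entries of the matrices $U^\top\widehat U_j$, so the dimension of that search does not grow with $n$. For diverging $\theta$, the proof of Lemma 5.4 gives a sufficient condition for (G) that needs one eigenvalue and an $r$-dimensional search. We do not claim an efficient implementation of (G) for bounded $\theta$.
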